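# A short proof of the equivalence between pseudoinvex vector optimization and variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Rezaie and Zafarani related nonsmooth vector optimization to Stampacchia and Minty variational-like inequalities. We give a short proof that, for locally Lipschitz pseudoinvex functions on an invex set, under Condition (C) and the componentwise order, both weak inequalities characterize weak efficiency. The proof rests on one lemma read off from the definition of Clarke's derivative. When the functions are also quasiinvex and the kernel is skew, the same lemma gives the Minty characterization of efficiency. Their existence theorems, under the same monotonicity, continuity and coercivity assumptions, are derived directly from Brouwer's theorem.

**Keywords** Variational-like inequalities · Pseudoinvexity · Clarke derivative · Efficient solutions

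**Mathematics Subject Classification** 26B25 · 49J40 · 49J52 · 90C29

## 1 Introduction

Giannessi [8] characterized the efficient points of a differentiable convex vector problem by a Minty inequality. Yang, Yang and Teo [15] extended this to pseudoconvex functions, and Yang and Yang [14] to differentiable pseudoinvex functions. Crespi, Ginchev and Rocca [6] studied the principle through the behaviour of the functions on segments. Santos, Rojas-Medar and Rufián-Lizana [13] linked nonsmooth problems with Stampacchia inequalities. Rezaie and Zafarani [12] treated both types of inequality for locally Lipschitz pseudoinvex functions. Later nonsmooth versions are due to Al-Homidan and Ansari [1], Ansari and Lee [2], Ansari, Rezaie and Zafarani [3], and Oveisiha and Zafarani [11].

No single theorem of [12] is labelled as the main one. We take it to be the correspondence announced in its abstract and conclusion, whose weak form consists of Theorems 5.2–5.4 there. The proof in [12] uses a characterization of quasiinvexity, lemmas from [9], and two extractions of weak\* limits of subgradients. Theorem 5.1 below contains all three theorems, with fewer hypotheses. Its whole proof consists of Lemma 2.1, Lemma 3.1 and the few lines following its statement.

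The point is that a negative Clarke derivative gives two things at once. The function decreases along the line, which concerns optimality. The derivative also stays negative along the line, which concerns the Minty inequality. Thus no limit of subgradients, mean value theorem or monotonicity of the subdifferential is needed. The same observation proves in one paragraph that Minty solutions are efficient, for pseudoinvex and quasiinvex functions under Condition (C). This implication is absent from [12], and the earlier proofs we know for pseudoconvex or pseudoinvex functions use a mean value theorem or a structure theorem on segments.

The descent property is standard, and the implications between weak efficiency and the Stampacchia inequality are known in substance; see [13]. Working with a directional derivative in place of subgradients is also established practice [2]. Our contribution is the shortened argument. The detailed comparison is with [12]; our account of the other proofs is partly from memory, and we claim no priority for individual steps.

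Section 2 collects the tools, and Sect. 3 treats scalar functions. Efficiency is considered in Sect. 4 and the main theorem in Sect. 5. These two sections also reprove the existence results of [12] (Theorems 4.5, 5.5, 5.6 and Corollaries 5.1, 5.2). Some auxiliary statements of [12] fail as printed, and we point out those that bear on our results. The remaining statements of that paper are not revisited.

## 2 Preliminaries

Let $K$ be a nonempty subset of a real Banach space $X$, and let $\eta:K\times K\to X$. The components of $f=(f_1,\dots,f_n)$, and the scalar function $g$, are locally Lipschitz on an open set containing $K$. Except where $K$ is assumed convex, we assume that it is *invex*: $y+t\eta(x,y)\in K$ for $x,y\in K$ and $t\in[0,1]$. Openness of $K$, a standing assumption in [12], is required only where stated.

Clarke's derivative and subdifferential are
$$g^\circ(y;v)=\limsup_{z\to y,\ t\downarrow0}\frac{g(z+tv)-g(z)}{t},\qquad \partial g(y)=\{\xi\in X^*:\langle\xi,\cdot\rangle\le g^\circ(y;\cdot)\}.$$
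We use their basic properties [5, Propositions 2.1.1 and 2.1.2]. The function $g^\circ(y;\cdot)$ is sublinear and continuous, $g^\circ$ is upper semicontinuous in $(y,v)$, and $g^\circ(y;v)=\max_{\xi\in\partial g(y)}\langle\xi,v\rangle$. In particular,
$$g^\circ(y;v)\ge-g^\circ(y;-v).\tag{2.1}$$

As in [12], $\partial f=\partial f_1\times\dots\times\partial f_n$. Hence $\langle\partial f(y),v\rangle$ is the box
$$\langle\partial f(y),v\rangle=\prod_{i=1}^n\big[-f_i^\circ(y;-v),\,f_i^\circ(y;v)\big],\tag{2.2}$$
with upper corner $f^\circ(y;v):=(f_i^\circ(y;v))_i$. Put $C=\mathbb R^n_+\setminus\{0\}$, and read inequalities between vectors componentwise. Then
$$\langle\partial f(y),v\rangle\subseteq-C\iff f^\circ(y;v)\in-C,\qquad \langle\partial f(y),v\rangle\subseteq-\operatorname{int}C\iff f^\circ(y;v)<0.\tag{2.3}$$

By the maximum formula, the definitions of [12] take the following form.

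**Definition 2.1** The function $g$ is

1. *pseudoinvex* if $g^\circ(y;\eta(x,y))\ge0$ implies $g(x)\ge g(y)$;
2. *strictly pseudoinvex* if $g^\circ(y;\eta(x,y))\ge0$ and $x\ne y$ imply $g(x)>g(y)$;
3. *quasiinvex* if $g(x)\le g(y)$ implies $g^\circ(y;\eta(x,y))\le0$.

Here $x,y$ range over $K$. Clearly (2) implies (1). We give $f$ one of these names when every $f_i$ has the property. The kernel $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$.

**Condition (C)** [10]. *For $x,y\in K$, $t\in[0,1]$, $v=\eta(x,y)$ and $z=y+tv$,*
$$\eta(y,z)=-tv,\qquad \eta(x,z)=(1-t)v.$$

*Remark 2.1* Condition (C) also gives $\eta(z,y)=tv$, as noted in [16]. Indeed, $y=z+\eta(y,z)$, so the first identity, applied to the pair $(y,z)$ with parameter $1$, gives $\eta(z,y)=-\eta(y,z)$.

**Lemma 2.1** *If $g^\circ(y;v)<0$, there is $\delta>0$ such that, on the interval $|s|<\delta$, the function $s\mapsto g(y+sv)$ is strictly decreasing and $g^\circ(y+sv;v)<0$.*

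*Proof* By the definition of $g^\circ$, there are $c,\varepsilon>0$ with
$$g(z+tv)-g(z)\le-ct\qquad(\|z-y\|<\varepsilon,\ 0<t<\varepsilon).$$
Since the ball is open, $g^\circ(z;v)\le-c$ at each of its points. Take $\delta$ with $\delta\|v\|<\varepsilon$ and $2\delta<\varepsilon$. □

The next two lemmas serve only for the existence theorems.

**Lemma 2.2** *If $G$ is open in $K\times\mathbb R^n$, then the set of $(z,y,v)$ with $\{z\}\times\langle\partial f(y),v\rangle\subseteq G$ is open in $K\times K\times X$.*

*Proof* Take such a triple and put $Q=\langle\partial f(y),v\rangle$. Since $Q$ is compact, there is $\varepsilon>0$ with $\{z'\}\times(Q+[-\varepsilon,\varepsilon]^n)\subseteq G$ for all $z'\in K$ near $z$. By (2.2) and upper semicontinuity of the $f_i^\circ$ at $(y,\pm v)$, we have $\langle\partial f(y'),v'\rangle\subseteq Q+[-\varepsilon,\varepsilon]^n$ for $(y',v')$ near $(y,v)$. □

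The following is a form of a theorem of Fan [7]. We include Browder's partition of unity argument [4], so that the only result used is Brouwer's theorem: a continuous map of the convex hull of a finite set into itself has a fixed point.

**Lemma 2.3** *Let $K$ be convex, and let $U(x)$, $x\in K$, be open subsets of $K$. Suppose that*

- (H1) *for every nonempty finite $A\subseteq K$, no point of $\operatorname{conv}A$ lies in all the sets $U(x)$, $x\in A$;*
- (H2) *there are a compact set $M\subseteq K$ and a nonempty compact convex set $B\subseteq K$ with $K\setminus M\subseteq\bigcup_{x\in B}U(x)$.*

*Then some point of $K$ lies in no $U(x)$.*

*Proof* Otherwise $M$ is covered by the $U(x)$ with $x$ in a finite set $A_0$. The set $D=\operatorname{conv}(B\cup A_0)$ is compact, and the $U(x)$ with $x\in D$ cover $K$. Choose $x_1,\dots,x_m\in D$ such that the $U(x_j)$ cover $D$. By (H1), $x_j\notin U(x_j)$, so we may put $\beta_j(y)=\operatorname{dist}(y,K\setminus U(x_j))$. The continuous map
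$$y\mapsto\sum_j\beta_j(y)x_j\Big/\sum_j\beta_j(y)$$
has a fixed point $y$ in $\operatorname{conv}\{x_1,\dots,x_m\}$. This point is a convex combination of those $x_j$ for which $y\in U(x_j)$, contrary to (H1). □

## 3 Pseudoinvex and quasiinvex functions

**Lemma 3.1** *Let $g$ be pseudoinvex and let Condition (C) hold. If $x,y\in K$ and $g^\circ(x;-\eta(y,x))<0$, then $g(x)<g(y)$.*

*Proof* Put $w=\eta(y,x)$ and $z=x+tw$, with $t\in(0,1)$ small. Lemma 2.1, applied at $x$ in the direction $-w$ with $s=-t$, gives $g(z)>g(x)$ and $g^\circ(z;-w)<0$. Since $\eta(y,z)=(1-t)w$, inequality (2.1) gives $g^\circ(z;\eta(y,z))>0$. Thus $g(y)\ge g(z)>g(x)$. □

The next result is not needed for the main theorem. It shows that the quasiinvexity assumed in Sect. 4 is often automatic. Part (1) is known [12, 14], and the final Lipschitz estimate comes from the proof of [12, Theorem 3.2].

**Theorem 3.1** *Let $g$ be pseudoinvex and let Condition (C) hold.*

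1. *For $x,y\in K$ and $0<t<1$, we have $g(y+t\eta(x,y))\le\max\{g(x),g(y)\}$.*
2. *If $K$ is open and $\eta$ is continuous in each argument separately, then $g$ is quasiinvex.*

*Proof* (1) Put $v=\eta(x,y)$ and $z=y+tv$. If $g(z)$ exceeded both $g(x)$ and $g(y)$, pseudoinvexity at $z$ would give $g^\circ(z;v)<0$ and $g^\circ(z;-v)<0$, contrary to (2.1).

(2) Let $g(x)\le g(y)$ and $v=\eta(x,y)$. Suppose first that $g(u)<g(x)$ for some $u\in K$. By pseudoinvexity and Lemma 2.1, the points $x_t=x+t\eta(u,x)$ satisfy $g(x_t)<g(x)\le g(y)$ for small $t>0$. Hence $g^\circ(y;\eta(x_t,y))<0$, and letting $t\downarrow0$ gives $g^\circ(y;v)\le0$.

Otherwise $x$ minimizes $g$ on $K$, and (1) gives $g(z+t\eta(x,z))\le g(z)$ for $z\in K$ and $0<t<1$. If $L$ is a Lipschitz constant near $y$, then for $z$ near $y$ and small $t>0$,
$$\frac{g(z+tv)-g(z)}t\le L\|v-\eta(x,z)\|.$$
The right side tends to $0$ as $z\to y$, so again $g^\circ(y;v)\le0$. □

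*Remark 3.1* In part (2), pseudoinvexity cannot be replaced by the inequality in (1). On $K=\mathbb R$ with $\eta(x,y)=x-y$, the function $g(t)=\min\{t,0\}$ satisfies that inequality, yet $g(1)=g(0)$ and $g^\circ(0;1)=1$. This refutes [12, Theorem 3.2(2)], which is invoked in the proofs of Theorems 5.2 and 5.3 there. Those two theorems are nevertheless true, by Theorem 5.1 below.

## 4 Vector variational-like inequalities

Let (VP) be the problem of minimizing $f$ on $K$. A point $y\in K$ is *efficient* if no $x\in K$ has $f(y)-f(x)\in C$. The Stampacchia and Minty problems ask for $y\in K$ such that, for every $x\in K$,
$$\text{(SVLI)}\quad\langle\partial f(y),\eta(x,y)\rangle\not\subseteq-C,\qquad\qquad\text{(MVLI)}\quad\langle\partial f(x),\eta(x,y)\rangle\not\subseteq-C.$$

**Theorem 4.1** *Let $f$ be pseudoinvex and let Condition (C) hold.*

1. *If $\eta$ is skew, every efficient point solves (MVLI).*
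2. *If $f$ is also quasiinvex, every solution of (MVLI) is efficient.*

*In particular, the two solution sets coincide if $K$ is open and $\eta$ is skew and continuous in its second argument.*

*Proof* (1) If $y$ does not solve (MVLI), then (2.3) and skewness give an $x\in K$ with $f^\circ(x;-\eta(y,x))\in-C$. By (2.1) and pseudoinvexity, $f(x)\le f(y)$. By Lemma 3.1, the inequality is strict in some component.

(2) Suppose that $f(y)-f(x)\in C$. Put $v=\eta(x,y)$ and $z=y+tv$, with $t\in(0,1)$ small. For each $i$ there are two cases.

- If $f_i^\circ(y;v)<0$, then $f_i^\circ(z;v)<0$ by Lemma 2.1.
- If $f_i^\circ(y;v)\ge0$, then $\eta(z,y)=tv$ and pseudoinvexity give $f_i(z)\ge f_i(y)\ge f_i(x)$. Since $\eta(x,z)=(1-t)v$, quasiinvexity gives $f_i^\circ(z;v)\le0$.

The first case occurs for any $i$ with $f_i(x)<f_i(y)$. Therefore $f^\circ(z;\eta(z,y))=tf^\circ(z;v)\in-C$, and $y$ does not solve (MVLI).

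The last assertion follows from Theorem 3.1, because a skew kernel that is continuous in one argument is continuous in the other. □

*Example 4.1* Part (1) is the corrected form of [12, Theorem 4.1]. That statement omits the pseudoinvexity used in its proof, and takes the cone $\mathbb R^n_+$, for which no point is efficient in the above sense. It also omits Condition (C), which cannot simply be dropped.

Indeed, let $K=\mathbb R^2$, $f(x)=(x_1,x_1^2)$, $y=(0,0)$ and $p=(0,1)$. Put $\eta(a,b)=a-b$, except that $\eta(y,p)=-\eta(p,y)=(1,0)$. Then $\eta$ is skew, and $f$ is pseudoinvex because its components are convex and $f(p)=f(y)$. The point $y$ is efficient, but $f^\circ(p;\eta(p,y))=(-1,0)\in-C$.

For existence results, [12] allows a family of convex cones $C(y)\subseteq\mathbb R^n_+\setminus\{0\}$ with nonempty interior. In each inequality, $C$ is then replaced by $C(y)$. Write
$$T(x,y)=\langle\partial f(y),\eta(x,y)\rangle .$$

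**Definition 4.1** The map $\partial f$ is *pseudomonotone* if $T(y,x)\subseteq C(y)$ implies $T(x,y)\subseteq-C(y)$. It is *quasimonotone* if $T(y,x)\subseteq\operatorname{int}C(y)$ implies the same conclusion. For convex $K$, consider the requirement that, for each finite $A\subseteq K$ and each $y\in\operatorname{conv}A$, some $x\in A$ satisfies
$$\text{(P1)}\ \ T(x,y)\subseteq C(y),\qquad\text{(P2)}\ \ T(x,y)\not\subseteq-C(y),\qquad\text{(P3)}\ \ T(x,y)\not\subseteq-\operatorname{int}C(y),$$
respectively.

Conditions (P1) and (P3) are the proper and weakly proper quasimonotonicity of [12]. Since $C(y)$ and $-C(y)$ are disjoint, (P1) ⇒ (P2) ⇒ (P3). Condition (P2) holds when $\eta$ is affine in its first argument and $\eta(y,y)=0$, because $-C(y)$ is convex and does not contain $0$.

**Theorem 4.2** *Let $K$ be convex, $\eta$ skew, and $\partial f$ pseudomonotone and satisfying (P2). Suppose that the sets $U(x)=\{y\in K:T(y,x)\subseteq C(y)\}$ are open in $K$ and satisfy (H2). Then (MVLI) has a solution.*

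*Proof* If $y\in U(x)$, then $T(x,y)\subseteq-C(y)$, so (P2) gives (H1). By skewness, the point supplied by Lemma 2.3 solves (MVLI). □

*Remark 4.1* This is [12, Theorem 4.5] with (P1) weakened to (P2). The change matters: for skew $\eta$, condition (P1) with $A=\{y\}$ would force $0\in C(y)$.

## 5 Weak vector variational-like inequalities

A point $y\in K$ is *weakly efficient* if no $x\in K$ has $f(x)<f(y)$. The weak Stampacchia and Minty problems ask for $y\in K$ such that, for every $x\in K$,
$$\text{(SWVLI)}\quad\langle\partial f(y),\eta(x,y)\rangle\not\subseteq-\operatorname{int}C,\qquad\text{(MWVLI)}\quad\langle\partial f(x),\eta(y,x)\rangle\not\subseteq\operatorname{int}C.$$

**Theorem 5.1 (Main theorem)** *Let $K$ be invex and $C=\mathbb R^n_+\setminus\{0\}$.*

1. *Every weakly efficient point solves (SWVLI).*
2. *If $f$ is pseudoinvex, every solution of (SWVLI) is weakly efficient.*
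3. *If Condition (C) holds, every solution of (MWVLI) solves (SWVLI).*
4. *Every weakly efficient point solves (MWVLI) if either $f$ is pseudoinvex and Condition (C) holds, or $f$ is strictly pseudoinvex and $K$ is open.*

*In particular, for pseudoinvex $f$ under Condition (C), the three solution sets coincide.*

*Proof* By (2.3), a point $y$ fails (SWVLI) exactly when $f^\circ(y;\eta(x,y))<0$ for some $x\in K$. It fails (MWVLI) exactly when $f^\circ(x;-\eta(y,x))<0$ for some $x\in K$.

(1) and (3). Let $v=\eta(x,y)$ satisfy $f^\circ(y;v)<0$. By Lemma 2.1, for small $t>0$ the point $z=y+tv\in K$ satisfies
$$f(z)<f(y)\qquad\text{and}\qquad f^\circ(z;v)<0.$$
The first inequality shows that $y$ is not weakly efficient. Under Condition (C) we have $-\eta(y,z)=tv$, so the second shows that $y$ fails (MWVLI).

(2) If $f(x)<f(y)$, pseudoinvexity gives $f^\circ(y;\eta(x,y))<0$.

(4) Let $f^\circ(x;-\eta(y,x))<0$. Under the first hypothesis, Lemma 3.1 gives $f(x)<f(y)$. Under the second, (2.1) and strict pseudoinvexity give the same conclusion if $x\ne y$. If $x=y$, Lemma 2.1 gives $f(y-t\eta(y,y))<f(y)$ for small $t>0$, and this point lies in the open set $K$. □

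*Remark 5.1* The results of [12] are recovered as follows. We read the cone printed as $\mathbb R^n\setminus\{0\}$ in Theorems 5.3 and 5.4 there as $\mathbb R^n_+\setminus\{0\}$, as the standing assumptions require.

- Theorem 5.2 is part (1). Pseudoinvexity, Condition (C) and continuity of $\eta$ are not needed.
- Theorem 5.3 follows from part (2), since a solution of (SVLI) solves (SWVLI). Condition (C) and continuity of $\eta$ are not needed.
- The first half of Theorem 5.4 follows from parts (2) and (4). Its converse half is part (3), which needs no pseudoinvexity.

We now return to variable cones.

**Theorem 5.2** *Let $K$ be convex, and let $G=\{(y,q):y\in K,\ q\in\operatorname{int}C(y)\}$ be open in $K\times\mathbb R^n$.*

1. *Suppose that $\eta$ is continuous in its first argument, that $\partial f$ is quasimonotone and satisfies (P2), and that the sets $U(x)=\{y\in K:T(y,x)\subseteq\operatorname{int}C(y)\}$ satisfy (H2). Then (MWVLI) has a solution.*
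2. *Suppose that $\eta$ is continuous in its second argument, that $\partial f$ satisfies (P3), and that the sets $U(x)=\{y\in K:T(x,y)\subseteq-\operatorname{int}C(y)\}$ satisfy (H2). Then (SWVLI) has a solution.*

*Proof* The set $U(x)$ is the preimage of the open set of Lemma 2.2 under a continuous map: $y\mapsto(y,x,\eta(y,x))$ in case (1), and $y\mapsto(y,y,-\eta(x,y))$ in case (2). Hence it is open. Condition (H1) follows from quasimonotonicity and (P2) in case (1), and is exactly (P3) in case (2). Apply Lemma 2.3. □

Openness of $G$ is the closed graph hypothesis of [12], and (H2) is its coercivity hypothesis. Thus Theorem 5.2 contains [12, Theorems 5.5 and 5.6]. The separability of $X$ and closedness of $K$ assumed in the latter are unnecessary.

**Corollary 5.1** *Let $C(y)=C$ for all $y$, and let $f$ be pseudoinvex. Then (VP) has a weakly efficient point in each of the following cases:*

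1. *the hypotheses of Theorem 5.2(2) hold;*
2. *$K$ is invex, Condition (C) holds, and the sets $U(x)$ of Theorem 5.2(1) satisfy (H2).*

*Proof* In case (1), apply Theorem 5.1(2), whose proof does not use invexity of $K$. In case (2), Lemma 3.1 gives, for each $y\in K\setminus M$, some $x\in B$ with $f(x)<f(y)$. Hence a minimizer of $f_1$ on the compact set $M\cup B$ minimizes $f_1$ on $K$, and so is weakly efficient. □

These cases contain Corollaries 5.2 and 5.1 of [12], respectively. The second needs no fixed point theorem. Theorem 5.2, by contrast, implies Brouwer's theorem, as the next example shows.

*Example 5.1* Let $D\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $h:D\to D$ be continuous. Take $K=D\times\mathbb R$, $f(u,r)=r$, $C(y)=(0,\infty)$ and
$$\eta\big((u',r'),(u,r)\big)=\big(0,\ \langle u-h(u),u'-u\rangle+r(r'-r)\big).$$
This kernel is continuous, affine in its first argument, and zero on the diagonal. Theorem 5.2(2) therefore applies, with $M=B=D\times\{0\}$. Testing a solution $(u,r)$ against $(h(u),0)$ gives $-\|u-h(u)\|^2-r^2\ge0$, so $h(u)=u$.

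## 6 Conclusion

For pseudoinvex functions on an invex set, under Condition (C), the equivalence of weak efficiency with the two weak inequalities follows from a single fact: a negative Clarke derivative persists along a line and forces decrease along it. With quasiinvexity and a skew kernel, the same fact gives the Minty characterization of efficiency. The existence theorems of Rezaie and Zafarani require only the upper semicontinuity of Clarke's derivative and Brouwer's theorem.

## References

1. Al-Homidan, S., Ansari, Q.H.: Generalized Minty vector variational-like inequalities and vector optimization problems. J. Optim. Theory Appl. **144**, 1–11 (2010)
2. Ansari, Q.H., Lee, G.M.: Nonsmooth vector optimization problems and Minty vector variational inequalities. J. Optim. Theory Appl. **145**, 1–16 (2010)
3. Ansari, Q.H., Rezaie, M., Zafarani, J.: Generalized vector variational-like inequalities and vector optimization. J. Global Optim. **53**, 271–284 (2012)
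4. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Crespi, G.P., Ginchev, I., Rocca, M.: Some remarks on the Minty vector variational principle. J. Math. Anal. Appl. **345**, 165–175 (2008)
7. Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. **266**, 519–537 (1984)
8. Giannessi, F.: On Minty variational principle. In: New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
9. Jabarootian, T., Zafarani, J.: Generalized invariant monotonicity and invexity of non-differentiable functions. J. Global Optim. **36**, 537–564 (2006)
10. Mohan, S.R., Neogy, S.K.: On invex sets and preinvex functions. J. Math. Anal. Appl. **189**, 901–908 (1995)
11. Oveisiha, M., Zafarani, J.: Vector optimization problem and generalized convexity. J. Global Optim. **52**, 29–43 (2012)
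12. Rezaie, M., Zafarani, J.: Vector optimization and variational-like inequalities. J. Global Optim. **43**, 47–66 (2009)
13. Santos, L.B., Rojas-Medar, M.A., Rufián-Lizana, A.: Some relations between variational-like inequalities and efficient solutions of certain nonsmooth optimization problems. Int. J. Math. Math. Sci., Art. ID 26808 (2006)
14. Yang, X.M., Yang, X.Q.: Vector variational-like inequality with pseudoinvexity. Optimization **55**, 157–170 (2006)
15. Yang, X.M., Yang, X.Q., Teo, K.L.: Some remarks on the Minty vector variational inequality. J. Optim. Theory Appl. **121**, 193–201 (2004)
16. Yang, X.M., Yang, X.Q., Teo, K.L.: Criteria for generalized invex monotonicities. Eur. J. Oper. Res. **164**, 115–119 (2005)
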